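\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\ex}{\mathbb E}
\newcommand{\XCal}{\mathcal X}
\newcommand{\YCal}{\mathcal Y}
\newcommand{\TCal}{\mathcal T}
\newcommand{\LCal}{\mathcal L}
\newcommand{\QCal}{\mathcal Q}
\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{On the Limits of Primal-Dual Acceleration:\\ A Polynomial-Time Norm for Which the Subgradient Rate Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the guarantees of Qiao, Lin, Qin and Lu for minimizing $l(x)+r(Fx)$ can be improved in their dependence on the regularizer. Their bounds involve the product $K$ of $\|F\|$ and the diameter of the dual set. One can replace $K$ by the Lipschitz constant $G$ of $r(F\,\cdot)$, which may be far smaller, or one can keep $K$ and accelerate. We prove that nothing is gained by trying to combine the two. With $\Lambda_t=\min\{G/\sqrt t,\,K/t\}$, the optimal error after $t$ rounds of products with $F$ and $F^\top$ is of order $\min\{\Lambda_tD_x,\,\Lambda_t^2/\mu\}$, where $D_x$ is the primal diameter and $\mu\ge0$ is the strong convexity of $l$.

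The lower bound holds for an explicit norm $r$, in dimension polynomial in $t$, whose value and proximal mapping are computable in polynomial time. It applies to randomized algorithms that know $l$ and $r$ completely, and it extends to rounds with a nearly linear number of products. The norm is built from a Reed--Solomon code. List decoding makes it tractable, while bounded independence hides the relevant columns of $F$.
\end{abstract}

\section{Introduction}\label{sec:introduction}
This paper asks how many products with the penalty matrix are needed to solve
\begin{equation}\label{prob}
\min_{x\in\XCal}\ \Psi(x)=l(x)+r(Fx),\qquad r(z)=\max_{y\in\YCal}\ip{y}{z}.
\end{equation}
Here $l$ is a smooth convex loss, $F\in\RR^{m\times d}$, and $\XCal\subset\RR^d$ and $\YCal\subset\RR^m$ are compact convex sets with diameters $D_x$ and $D_y$. Fused and graph-guided penalties have this form. Typically the proximal mapping of $r$ is tractable and that of $r(F\,\cdot)$ is not.

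Qiao, Lin, Qin and Lu \cite{QLQL} solve problem~\eqref{prob} by a stochastic primal-dual hybrid gradient method (SPDHG). Let $K=\|F\|D_y$. After $t$ iterations the regularizer contributes to their bounds a term of order $K^2/\sqrt t$ for convex losses, which becomes $KD_x/\sqrt t$ once the step-sizes are rescaled, and a term of order $K^2/(\mu t)$ for $\mu$-strongly convex losses. These coupling terms remain when the gradients of $l$ are exact, so statistical lower bounds do not explain them.

They can be improved in two ways. The first comes from an unusual feature of \cite{QLQL}: the dual step-size is unrestricted. When it is large, the same method obeys the same bounds with $K$ replaced by
\[
G=\max_{y\in\YCal}\|F^\top y\|,
\]
the Lipschitz constant of $r(F\,\cdot)$. Unlike $K$, this constant does not depend on how the penalty is split into $r$ and $F$. The second way is smoothing or extrapolation \cite{Nes05a,Nes05b,CP,CLO}, which gives $KD_x/t$ and $K^2/(\mu t^2)$. For some norms both improvements can be had at once. For example, entropy smoothing gives $GD_x\sqrt{\log m}/t$ when $r=\|\cdot\|_\infty$. One may therefore hope that, up to logarithmic factors, every tractable norm admits the rate $GD_x/t$, or at least some rate faster than $GD_x/\sqrt t$.

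\textbf{Our contribution:} We show that this hope fails, and that the better of the two improvements is optimal for all $G$, $K$ and $t$. The hard regularizer is an explicit norm in dimension $t^{O(1)}$, with a polynomial-time proximal mapping (Theorem~\ref{thm:tractable}). For this norm, every randomized algorithm has error
\[
\Omega\Big(\min\Big\{\frac{GD_x}{\sqrt t},\frac{KD_x}{t}\Big\}\Big)
\]
after $t$ rounds of exact products with $F$ and $F^\top$, and the corresponding bound holds for strongly convex losses (Theorem~\ref{thm:lower}). Allowing $b$ products per round only raises the required number of variables to $d=b\,(2t\log_2 2b)^{O(1)}$. This dependence on $b$ is nearly the best possible, since $d$ products reveal $F$. It follows that the coupling terms of SPDHG with a large dual step-size are optimal among all methods throughout the range $t\le (K/G)^2$.

\textbf{Related work:} The rate $GD_x/\sqrt t$ is optimal when the objective is a black box \cite{NY}, and our objective approximates a variant of the classical maximum of orthogonal linear forms. The classical argument does not apply to problem~\eqref{prob}, because $r$ is known and a single product $F^\top y$ can combine all the rows of $F$.

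The closest result is that of Ouyang and Xu \cite{OX}. They prove lower bounds of order $KD_x/t$ and $K^2/(\mu t^2)$ for deterministic methods on bilinear saddle point problems. Their dual set is a Euclidean ball, for which $K$ and $G$ have the same order, so in terms of $G$ their bounds are $GD_x/t$ and $G^2/(\mu t^2)$. When $\YCal$ is a simplex, Kornowski and Shamir \cite{KS} obtain a $t^{-1/2}$ lower bound if products with $F^\top$ are restricted to single rows, and a $t^{-3/2}$ lower bound, up to logarithms, for unrestricted products. Karmarkar, O'Carroll and Sidford \cite{KOS} attain the latter rate up to factors polylogarithmic in the dimensions and the accuracy. A simplex therefore cannot give our result in polynomial dimension. Randomized lower bounds have been studied for eigenvectors \cite{SER}, linear systems \cite{DEM} and simplex games \cite{WF}.

Several ingredients of the proof are borrowed. Chains of differences appear in \cite{OX,KS}, and sums along the branches of a tree are a classical source of examples in Banach space theory \cite{James}. Hiding a signal from adaptive products inside a Gaussian matrix is the approach of \cite{SER}. Holmgren and Wein \cite{HW} used, for a different purpose, the fact that Reed--Solomon codewords have bounded independence and yet can be decoded. Moment matching combined with polynomial approximation is a standard tool in statistics \cite{LNS}. What is new is the norm, the matrix that it is paired with, and the resulting lower bound.

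\section{Problem Set-Ups}\label{sec:setup}
\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\Pi_V$ for the Euclidean projection onto $V$. For a subspace $V$ we put $\Pi_V^\perp=I-\Pi_V$. From now on $G$ and $K$ are given positive upper bounds.

\begin{assumption}\label{ass:loss}
The loss $l$ has an $L$-Lipschitz gradient and is $\mu$-strongly convex on $\XCal$, where $\mu\ge0$.
\end{assumption}

\begin{assumption}\label{ass:reg}
The function $r$ is a norm with dual unit ball $\YCal$, and
\[
\max_{y\in\YCal}\|F^\top y\|\le G,\qquad \|F\|\,D_y\le K.
\]
\end{assumption}

Our rates are expressed through
\[
\Lambda_t=\min\Big\{\frac{G}{\sqrt t},\ \frac Kt\Big\}.
\]

\subsection{Saddle Point Problem and Oracle Model}
Let $P(y,x)=l(x)+\ip{y}{Fx}$, and let $(y^*,x^*)$ be a saddle point on $\YCal\times\XCal$. By the \emph{error} of a feasible pair $(\hat y,\hat x)$ we mean either the quantity $P(y^*,\hat x)-P(\hat y,x^*)$ used in \cite{QLQL} or the objective gap $\Psi(\hat x)-\Psi(x^*)$. Our results cover both, since both satisfy
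\begin{equation}\label{eq:sandwich}
\frac\mu2\|\hat x-x^*\|^2\ \le\ \text{error}\ \le\ \Psi(\hat x)-P(\hat y,x^*)\ \le\ \Psi(\hat x)-\min_{x\in\XCal}P(\hat y,x).
\end{equation}

A \emph{$(t,b)$-algorithm} is given $l$, $r$, $\XCal$, $G$ and $K$. In each of $t$ rounds it submits up to $b$ right queries $x\in\RR^d$ and up to $b$ left queries $y\in\RR^m$, and it receives the exact products $Fx$ and $F^\top y$. It then returns $(\hat y,\hat x)\in\YCal\times\XCal$. The queries and the output are arbitrary measurable functions of the earlier answers and a random seed.

One example is SPDHG, which spends two rounds on each iteration:
\begin{equation}\label{eq:spdhg}
y^{k+1}=\Pi_\YCal\big[y^k+sFx^k\big],\qquad
x^{k+1}=\Pi_\XCal\big[x^k-\beta^{k+1}\big(\nabla l(x^k)+\delta^{k+1}+F^\top y^{k+1}\big)\big].
\end{equation}
Given the past, its gradient noise $\delta^{k+1}$ has mean zero and second moment at most $\sigma^2$. Our lower bound needs no such noise.

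\section{The Construction and Complexity Results}\label{sec:results}
We first define the hard norm and the hard matrix, and then state the results. Table~\ref{tab:result} compares them with earlier bounds.

\begin{table}[t]
\caption{Coupling terms after $t$ rounds, up to constant factors.}\label{tab:result}
\centering
\begin{tabular}{|l|c|c|}\hline
 & General Convex & Strongly Convex ($\mu\ge\Lambda_t/D_x$)\\ \hline
SPDHG \cite{QLQL}, rescaled steps & $KD_x/\sqrt t$ & $K^2/(\mu t)$\\
SPDHG, Theorem~\ref{thm:upper} & $GD_x/\sqrt t$ & $G^2/(\mu t)$\\
Accelerated methods \cite{Nes05a,Nes05b} & $KD_x/t$ & $K^2/(\mu t^2)$\\ \hline
Lower bound \cite{OX}, where $K\asymp G$ & $GD_x/t$ & $G^2/(\mu t^2)$\\
Lower bound, Theorem~\ref{thm:lower} & $\Lambda_tD_x$ & $\Lambda_t^2/\mu$\\ \hline
\end{tabular}
\end{table}

\subsection{Construction}\label{sec:construction}
The hard matrix stores a linked list in a few of its columns, and all its other columns are random. Each column of the list carries one half of a codeword whose other half lies in the next column. An algorithm can advance along the list by decoding one half and multiplying the other by $F^\top$. The norm is designed so that the solution is spread evenly over the list, and we will show that the list cannot be traversed faster than one link per round.

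\textbf{Parameters:} Fix integers $t,b\ge1$. Put $n=2t+1$ and $\epsilon=1/(800n^2)$, and let $p$ be the least power of two with $p\ge\epsilon^{-7}\log_2(2b)$. Put $\nu=bp^{19}$ and $d=1+n\nu$. Let $q=p^\omega$ be the least power of $p$ with $q\ge pd^2$, and put
\[
m=qp^2,\qquad \kappa=q/p^2,\qquad \eta=2\omega/p.
\]
Then $p=O(t^{14}\log 2b)$, $d\le bp^{20}$ and $m\le b^2p^{44}$. We have not tried to optimize these exponents. From $\ln q\le2\ln b+42\ln p$, $\ln p\le\sqrt p$ and $\epsilon\le1/7200$ we get
\begin{equation}\label{eq:params}
\frac{\ln q}{p}\le\frac{\epsilon^2}{1000},\qquad \eta\le\frac{\epsilon^2}{500},\qquad n\kappa\le\frac qp.
\end{equation}

\textbf{The Code:} Identify each $a\in\FF_q$ with a polynomial $a(\cdot)$ of degree less than $\omega$ over $\FF_p$. Define $\phi(a)\in\RR^{p^2}$ by
\[
\phi(a)_{u,v}=\frac{\mathbf 1[a(u)=v]-1/p}{\sqrt{p-1}},\qquad u,v\in\FF_p.
\]
If $a(\cdot)$ and $a'(\cdot)$ agree at $N$ points, then $\ip{\phi(a)}{\phi(a')}=(N-1)/(p-1)$. Moreover, $a(u)$ is uniform when $a$ is. Hence
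\begin{equation}\label{eq:inner}
\|\phi(a)\|=1,\qquad \sum_a\phi(a)=0,\qquad |\ip{\phi(a)}{\phi(a')}|\le\eta\quad(a\ne a').
\end{equation}
We view $\RR^m$ as $q$ blocks of length $p^2$, indexed by $\FF_q$. A word $w:\FF_q\to\FF_q$ is encoded as the unit vector
\[
h(w)=q^{-1/2}\big(\phi(w(i))\big)_{i\in\FF_q}.
\]
Split the blocks into an upper and a lower half of equal size, with coordinate projections $\Pi_+$ and $\Pi_-$. Distinct polynomials $f,g\in\FF_q[Z]$ of degree at most $n\kappa$ agree at no more than $q/p$ points. Therefore
\begin{equation}\label{eq:outer}
\|\Pi_\pm h(f)\|^2=\frac12,\qquad |\ip{\Pi_\pm h(f)}{h(g)}|\le\frac1p+\frac\eta2\le\eta.
\end{equation}

\textbf{The Norm:} For $0\le j\le n$, let $\TCal_j$ be the set of monic polynomials of degree $j\kappa$ over $\FF_q$. Their union $\TCal$ is a tree with root $1$, in which the children of $f$ are the polynomials $Z^\kappa f+g$ with $\deg g<\kappa$. Set $y(1)=0$ and $y(f)=y(\text{parent of }f)+h(f)$, and define
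\begin{equation}\label{eq:norm}
r(z)=\max_{0\le j\le n}\ \max_{f\in\TCal_j}\Big\{|\ip{y(f)}{z}|+(n-j)\,\epsilon\,\|z\|\Big\}.
\end{equation}
This is a maximum of seminorms, and the root contributes $n\epsilon\|z\|$, so $r$ is a norm. It depends only on $t$ and $b$. By \eqref{eq:outer} we have $\|y(f)\|^2\le n+2n^2\eta\le2n$, and so
\begin{equation}\label{eq:Dy}
D_y=2\max_{\|z\|\le1}r(z)\le4\sqrt n.
\end{equation}

\textbf{The Penalty Matrix:} Index the columns by $0,\dots,d-1$, and split the nonzero indices into groups $I_1,\dots,I_n$ of size $\nu$. Let $\pi_0=0$ and draw $\pi_j$ uniformly from $I_j$. Let $f_0=1$ and let $f_j$ be a uniform child of $f_{j-1}$. All random choices are made independently. Put $h_j=h(f_j)$ and
\begin{equation}\label{eq:matrix}
F=S+E+\Gamma,\qquad S=\sum_{j=1}^n\Big(\Pi_+h_j\,e_{\pi_j}^\top-\Pi_-h_j\,e_{\pi_{j-1}}^\top\Big).
\end{equation}
The matrix $\Gamma$ has independent $N(0,1/m)$ entries. To define $E$, call one block of one column a \emph{cell}. The matrix $S$ occupies the upper cells of columns $\pi_1,\dots,\pi_n$ and the lower cells of columns $\pi_0,\dots,\pi_{n-1}$, and $E$ vanishes there. Every other cell of $E$ equals $\pm q^{-1/2}\phi(a)$ for a fresh uniform $a\in\FF_q$, with the plus sign in the upper half and the minus sign in the lower half. The matrix $F$ is drawn once, before the first query.

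\subsection{Tractability of the regularizer}
Although \eqref{eq:norm} has exponentially many terms, the dual step in \eqref{eq:spdhg} can be carried out efficiently.

\begin{theorem}\label{thm:tractable}
Given $t$, $b$, a rational vector $z\in\RR^m$ and $\varepsilon\in(0,1)$, the value $r(z)$, the proximal point $\operatorname{prox}_r(z)$ and the projection $\Pi_\YCal(z)$ can be computed to accuracy $\varepsilon$ in time polynomial in $m$, $\log(1/\varepsilon)$ and the bit length of $z$.
\end{theorem}

\subsection{Lower bound under convex and strongly convex objective functions}
The following theorem is the main result.

\begin{theorem}\label{thm:lower}
Let $t,b\ge1$, let $G,K,D_x>0$, and let $\mu\ge\Lambda_t/D_x$. Let $r$ be the norm \eqref{eq:norm}, and let $\XCal$ be the ball of diameter $D_x$ centered at the origin. There are a point $x^\circ$ and a distribution on matrices satisfying Assumption~\ref{ass:reg} such that, for the loss $l(x)=\frac\mu2\|x-x^\circ\|^2$, every $(t,b)$-algorithm satisfies
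\[
\Prob\left(\frac\mu2\|\hat x-x^*\|^2\ \ge\ 10^{-6}\min\Big\{\frac{G^2}{\mu t},\frac{K^2}{\mu t^2}\Big\}\right)\ge0.99.
\]
In particular, the choice $\mu=\Lambda_t/D_x$ forces an error of at least $10^{-6}\min\{GD_x/\sqrt t,\ KD_x/t\}$ with the same probability.
\end{theorem}

The hard loss has $L=\mu$ and exact gradients, so it meets the assumptions of \cite{QLQL}. For $b=1$ the dimensions are polynomial in $t$. Hence, for any fixed $c>0$, no method guarantees the error $GD_x\,t^{-1/2-c}(md)^{o(1)}$, even on this one family of polynomial-time norms.

\subsection{Matching upper bounds}
The next theorem is a routine modification of the analysis in \cite{QLQL}, and its rates are those of the subgradient method. We include it to show that SPDHG itself attains the first branch of the lower bound.

\begin{theorem}\label{thm:upper}
Let Assumptions~\ref{ass:loss} and~\ref{ass:reg} hold, and put $M^2=4G^2+\sigma^2$. Run \eqref{eq:spdhg} from a feasible pair for $k=0,\dots,t$, with any $s>0$ and $\beta^{k+1}=1/(L+\gamma_k)$. Let $(\bar y^t,\bar x^t)$ be a weighted average of the pairs $(y^{k+1},x^{k+1})$.
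\begin{enumerate}
\item[(a)] With $\gamma_k=2M\sqrt{k+1}/D_x$ and uniform weights,
\[
\ex\big[\Psi(\bar x^t)-P(\bar y^t,x^*)\big]\le\frac{LD_x^2+D_y^2/s}{2(t+1)}+\frac{2MD_x}{\sqrt{t+1}}.
\]
\item[(b)] With $\mu>0$, $\gamma_k=\mu(k+2)/2$ and weights proportional to $k+1$,
\[
\ex\big[\Psi(\bar x^t)-P(\bar y^t,x^*)\big]\le\frac{LD_x^2+D_y^2/s}{t+2}+\frac{4M^2}{\mu(t+2)}.
\]
\end{enumerate}
\end{theorem}

Together with known methods, Theorem~\ref{thm:lower} determines the minimax rate.

\begin{corollary}\label{cor:minimax}
Fix $G,K,D_x>0$, $\mu\ge0$ and $b\ge1$, and let $t$ exceed an absolute constant. Over all instances satisfying Assumptions~\ref{ass:loss} and~\ref{ass:reg}, with arbitrary $L$ and arbitrary dimensions, the best worst-case expected error of a $(t,b)$-algorithm is
\[
\Theta\big(\min\{\Lambda_tD_x,\ \Lambda_t^2/\mu\}\big),
\]
where the implied constants are absolute.
\end{corollary}

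\begin{remark}
Suppose that a convex $l$ is available only through one stochastic gradient per round. The better of the methods in \cite{Lan} and \cite{CLO} then has expected objective gap $O(LD_x^2/t^2+\Lambda_tD_x+\sigma D_x/\sqrt t)$. The first and last terms are the classical optimal rates for $F=0$ \cite{NY}. Theorem~\ref{thm:lower} shows that the middle term is also necessary.
\end{remark}

\section{Technical Proofs}\label{sec:proofs}
We use two standard consequences of Gaussian concentration \cite{DS}. First, if $d\le m$, then $\Prob(\|\Gamma\|>3)\le e^{-m/2}$. Second, a standard Gaussian vector $g$ in at most $m$ dimensions satisfies $\ex\, e^{\theta\|g\|}\le e^{\theta\sqrt m+\theta^2/2}$ for all $\theta\ge0$.

\subsection{Key lemma for adaptive products}
We begin with a known approximation of the exponential (see \cite{SV}), proved here to fix the constants.

\begin{lemma}\label{lem:cheb}
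For $\lambda>0$ and an integer $0<j\le2\lambda$, there is a polynomial of degree at most $j$ that differs from $e^{\lambda(v-1)}$ by at most $2e^{-j^2/(4\lambda)}$ for all $v\in[-1,1]$.
\end{lemma}
\begin{proof}
Let $N$ be the difference of two independent Poisson variables with mean $\lambda/2$. Then $\ex\cos(N\theta)=e^{\lambda(\cos\theta-1)}$. Thus $e^{\lambda(v-1)}=\ex\,T_{|N|}(v)$ on $[-1,1]$, where $T_i$ is the $i$th Chebyshev polynomial. Dropping the terms with $|N|>j$ costs at most $\Prob(|N|>j)$. For $|\theta|\le1$ we have $\ex\, e^{\theta N}=e^{\lambda(\cosh\theta-1)}\le e^{\lambda\theta^2}$. Markov's inequality with $\theta=\pm j/(2\lambda)$ gives the claim.
\end{proof}

The key lemma says that, while the right queries put little weight on two columns, the answers depend on the distribution of their contents essentially only through its low moments. The directions of the left queries are unrestricted.

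\begin{lemma}\label{lem:key}
Let $d\le m$, let $\kappa\le m$ be a positive even integer, and let $0<\rho\le1$. Fix $B\in\RR^{m\times d}$ and two columns $c\ne c'$, and put $J(h)=\Pi_+h\,e_c^\top-\Pi_-h\,e_{c'}^\top$. Consider a deterministic procedure that queries $B+J(h)+\Gamma$ for at most $t$ rounds, with at most $b$ queries on each side per round. Suppose that the span $V$ of its right queries always satisfies $\|\Pi_Ve_c\|^2\le\rho$ and $\|\Pi_Ve_{c'}\|^2\le\rho$.

Let $h$ be drawn, independently of $\Gamma$, from one of two distributions on the unit ball whose moments of degree at most $\kappa$ agree. Then the total variation distance between the two laws of the transcript is at most
\[
e^{-m/2}+2\exp\Big(-\frac{\kappa^2}{192m}+2tm\sqrt\rho+2tb\ln(1+\sqrt m)\Big).
\]
\end{lemma}
\begin{proof}
Products with $B$ can be subtracted from the answers, so we may assume that the queried matrix is $A=J(h)+\Gamma$. We give matrices the Frobenius inner product, and note that $\|J(h)\|_{\rm F}=\|h\|$.

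\emph{Step 1: the likelihood ratio.} Split each round into a right step followed by a left step. Let $V$ and $W$ be the current spans of the right and left queries. Knowing the answers so far is equivalent to knowing $A-\Pi_W^\perp A\,\Pi_V^\perp$. If step $u$ enlarges $V$ to $V'$, or $W$ to $W'$, then the new information is, respectively,
\[
\QCal_uA=\Pi_W^\perp A\,(\Pi_{V'}-\Pi_V)\qquad\text{or}\qquad \QCal_uA=(\Pi_{W'}-\Pi_W)\,A\,\Pi_V^\perp.
\]
The maps $\QCal_u$ are mutually orthogonal projections on the space of matrices, and each is determined by the earlier answers. Orthogonal components of an isotropic Gaussian are independent. By induction, for fixed $h$ and given the past, $\QCal_uA$ is therefore Gaussian on the range of $\QCal_u$, with mean $\QCal_uJ(h)$ and covariance $I/m$. So the likelihood ratio of the transcript relative to $h=0$ is $\LCal(h)=\prod_u\LCal_u(h)$, where
\[
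\ln\LCal_u(h)=m\ip{\QCal_uJ(h)}{\QCal_uA}-\frac m2\|\QCal_uJ(h)\|_{\rm F}^2.
\]
With $\QCal=\sum_u\QCal_u$ this gives
\begin{equation}\label{eq:loglik}
\ln\LCal(h)=m\ip{J(h)}{\QCal A}-\frac m2\|\QCal J(h)\|_{\rm F}^2.
\end{equation}
For a fixed transcript, \eqref{eq:loglik} is a polynomial in $h$ of degree at most two.

\emph{Step 2: the maximal likelihood.} Let $\LCal^*=\max_{\|h\|\le1}\LCal(h)$, and let $\ex_0$ denote expectation under $h=0$. We bound the Shtarkov integral $\ex_0\LCal^*$ one step at a time. Under $h=0$ and given the past, $g=\sqrt m\,\QCal_uA$ is a standard Gaussian vector on the range of $\QCal_u$, and
\[
\max_{\|h\|\le1}\LCal_u(h)=\max_{v\in C_u}e^{\ip vg-\|v\|_{\rm F}^2/2},\qquad C_u=\{\sqrt m\,\QCal_uJ(h):\|h\|\le1\}.
\]
In a right step,
\[
\|\QCal_uJ(h)\|_{\rm F}^2\le\|\Pi_+h\|^2\|\Pi_{V'}e_c\|^2+\|\Pi_-h\|^2\|\Pi_{V'}e_{c'}\|^2\le\rho.
\]
So $C_u$ lies in a ball of radius $\sqrt{m\rho}$ in a subspace of dimension at most $m$. The conditional expectation of the maximum is then at most $e^{m\sqrt\rho+m\rho/2}\le e^{2m\sqrt\rho}$.

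In a left step, $\Pi_{W'}-\Pi_W$ has rank at most $b$, and $J(h)$ is supported on two fixed columns. So $C_u$ lies in a subspace of dimension at most $2b$, and its orthonormal coordinates there are bounded by $\sqrt m$. For a scalar standard Gaussian $g$,
\[
\ex\max_{|v|\le\sqrt m}e^{vg-v^2/2}=1+\frac{2\sqrt m}{\sqrt{2\pi}}\le1+\sqrt m.
\]
The conditional expectation of the maximum is thus at most $(1+\sqrt m)^{2b}$. Since $\LCal^*\le\prod_u\max_h\LCal_u(h)$, we obtain
\begin{equation}\label{eq:shtarkov}
\ex_0\LCal^*\le e^{2tm\sqrt\rho}\,(1+\sqrt m)^{2tb}.
\end{equation}

\emph{Step 3: polynomial approximation.} Call a transcript \emph{regular} if $\|\QCal A\|\le8$. For the final spans we have $\QCal A=A-\Pi_W^\perp A\,\Pi_V^\perp$, and so $\|\QCal A\|\le2(1+\|\Gamma\|)$. Under either distribution of $h$, the transcript is therefore regular with probability at least $1-e^{-m/2}$.

Fix a regular transcript. On the unit ball, $|\ip{J(h)}{\QCal A}|\le8(\|\Pi_+h\|+\|\Pi_-h\|)\le8\sqrt2$. By \eqref{eq:loglik}, $\ln\LCal$ varies there by at most $16\sqrt2\,m+m/2\le24m$. Hence
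\[
\LCal(h)=\LCal^*e^{12m(v(h)-1)},\qquad v(h)=1+\frac{\ln\LCal(h)-\ln\LCal^*}{12m}\in[-1,1].
\]
Apply Lemma~\ref{lem:cheb} with $\lambda=12m$ and $j=\kappa/2$. It gives a polynomial in $h$ of degree at most $\kappa$ that is within $2e^{-\kappa^2/(192m)}\LCal^*$ of $\LCal(h)$ on the unit ball. This polynomial has the same mean under both distributions. The two means $\bar\LCal_1$ and $\bar\LCal_2$ of $\LCal(h)$ thus satisfy
\[
|\bar\LCal_1-\bar\LCal_2|\le4e^{-\kappa^2/(192m)}\LCal^*.
\]
The total variation distance equals $\frac12\ex_0|\bar\LCal_1-\bar\LCal_2|$. Irregular transcripts contribute at most $e^{-m/2}$ to it, and \eqref{eq:shtarkov} bounds the rest.
\end{proof}

\subsection{Tractability of the regularizer}
We use the following theorem of Guruswami and Sudan \cite{GS99}. Given $N$ distinct points of $\FF_q^2$, whose first coordinates may repeat, one can list all polynomials of degree at most $k$ whose graphs contain more than $\sqrt{kN}$ of the points, in time polynomial in $N$ and $q$. The next lemma applies it in the usual way for concatenated codes \cite{GS00}.

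\begin{lemma}\label{lem:decode}
Given a rational $z\in\RR^m$, all $f\in\TCal$ with $|\ip{h(f)}{z}|>\epsilon\|z\|$ can be listed in polynomial time.
\end{lemma}
\begin{proof}
For each block $z_i$, compute $A_i=\{a\in\FF_q:|\ip{\phi(a)}{z_i}|>\frac\epsilon2\|z_i\|\}$ by enumeration. After squaring, the comparisons are between rational numbers. By \eqref{eq:inner}, the Gram matrix of the vectors $\phi(a)$ with $a\in A_i$ has norm at most $1+\eta|A_i|$. Thus $|A_i|\epsilon^2/4\le1+\eta|A_i|$, and \eqref{eq:params} gives $|A_i|\le8/\epsilon^2$.

Let $f$ be as in the statement, and let $N_f$ be the number of $i$ with $f(i)\in A_i$. By the Cauchy--Schwarz inequality,
\[
\epsilon\|z\|<q^{-1/2}\Big(\frac\epsilon2\sum_i\|z_i\|+\sum_{i:\,f(i)\in A_i}\|z_i\|\Big)\le\Big(\frac\epsilon2+\sqrt{N_f/q}\Big)\|z\|,
\]
so $N_f>\epsilon^2q/4$. There are at most $8q/\epsilon^2$ points $(i,a)$ with $a\in A_i$, and $\deg f\le q/p$. Since $p>128\epsilon^{-6}$, we have $\epsilon^2q/4>\sqrt{(q/p)(8q/\epsilon^2)}$. The Guruswami--Sudan algorithm therefore lists $f$, and superfluous polynomials are discarded by a direct check.
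\end{proof}

\subsubsection{Proof of Theorem \ref{thm:tractable}}
Suppose that $f$ is not the root and $|\ip{h(f)}{z}|\le\epsilon\|z\|$. Then the term of its parent in \eqref{eq:norm} is at least as large as its own. So a maximizer of least depth is either the root or one of the polynomials listed by Lemma~\ref{lem:decode}, and evaluating these terms gives $r(z)$.

The point $\operatorname{prox}_r(z)$ minimizes the $1$-strongly convex function $r(u)+\frac12\|u-z\|^2$ and has norm at most $\|z\|$. The ellipsoid method minimizes a convex function over a ball, from approximate function values, in time polynomial in the dimension, the input length and the number of accurate digits \cite[Section~4.3]{GLS}. Strong convexity converts accuracy $\varepsilon^2/2$ in value into accuracy $\varepsilon$ in position. Finally, $\Pi_\YCal(z)=z-\operatorname{prox}_r(z)$. \qed

\subsection{Lower bound under convex and strongly convex objectives}
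We first show that $r(Fx)$ is close to a penalty that fuses the coordinates on the list, namely
\[
r_0(x)=\frac12\max_{0\le j\le n}|x_{\pi_j}-x_0|.
\]

\begin{lemma}\label{lem:geometry}
With probability at least $1-3/p$, the matrix \eqref{eq:matrix} satisfies
\begin{equation}\label{eq:geometry}
\|F\|\le6\qquad\text{and}\qquad|r(Fx)-r_0(x)|\le\frac{\|x\|}{100n}\quad\text{for all }x\in\RR^d.
\end{equation}
\end{lemma}
\begin{proof}
Condition on $\pi_1,\dots,\pi_n$ and $f_1,\dots,f_n$. By \eqref{eq:inner}, the cells of $E$ are independent and centered, and each has norm at most $q^{-1/2}$.

The $n+1$ nonzero columns of $S$ have norm at most $1$. By \eqref{eq:outer}, their pairwise inner products are at most $2\eta$ in absolute value, so $\|S\|^2\le1+2n\eta\le2$. The diagonal entries of $E^\top E$ are at most $1$. Each off-diagonal entry is a sum of $q$ independent centered terms bounded by $1/q$, and so has second moment at most $1/q$. With probability at least $1-d^2/q\ge1-1/p$, the off-diagonal part thus has Frobenius norm at most $1$, and then $\|E\|^2\le2$. If also $\|\Gamma\|\le3$, we get $\|F\|\le2\sqrt2+3\le6$.

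Next fix a unit vector $v\in\RR^m$, and put $\zeta=(E+\Gamma)^\top v$. Hoeffding's lemma, applied cell by cell, gives for every $x\in\RR^d$
\[
\ex\, e^{\ip\zeta x}\le\exp\Big(\frac{\|x\|^2}{2q}+\frac{\|x\|^2}{2m}\Big)\le e^{\|x\|^2/q}.
\]
Averaging over $x\sim N(0,\frac q4I)$ yields $\ex\, e^{q\|\zeta\|^2/8}\le2^{d/2}$. Since $|\TCal|\le2q^{n\kappa}$, the event
\begin{equation}\label{eq:noise}
\|(E+\Gamma)^\top h(f)\|\le\epsilon\qquad\text{for all }f\in\TCal
\end{equation}
fails with probability at most $2q^{n\kappa}2^{d/2}e^{-q\epsilon^2/8}$. By \eqref{eq:params} and $d\le q/p$, this is at most $e^{-q\epsilon^2/10}\le1/p$. So $\|F\|\le6$ and \eqref{eq:noise} hold together with probability at least $1-3/p$. We assume both from now on.

For $f\in\TCal$, let $j(f)$ be the largest $j$ such that $f_j$ lies on the path from the root to $f$. By \eqref{eq:outer},
\[
\Big|\ip{\Pi_\pm h_j}{y(f)}-\tfrac12\mathbf 1[j\le j(f)]\Big|\le n\eta\qquad(1\le j\le n).
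\]
The main terms of $S^\top y(f)$ telescope to $\frac12(e_{\pi_{j(f)}}-e_0)$. Together with \eqref{eq:noise} this gives
\[
\Big\|F^\top y(f)-\tfrac12\big(e_{\pi_{j(f)}}-e_0\big)\Big\|\le2n^2\eta+n\epsilon\le2n\epsilon.
\]
Every value $0,\dots,n$ of $j(f)$ occurs, because $j(f_i)=i$. At $z=Fx$, the second term in \eqref{eq:norm} lies between $0$ and $6n\epsilon\|x\|$. Hence $|r(Fx)-r_0(x)|\le8n\epsilon\|x\|=\|x\|/(100n)$.
\end{proof}

We next show that $t$ rounds do not reach the second half of the list.

\begin{lemma}\label{lem:hidden}
Let $\rho=p^{-18}$, and run any $(t,b)$-algorithm on the matrix \eqref{eq:matrix}. With probability at least $1-4n^3/p$, its output satisfies $|\hat x_{\pi_i}|\le\sqrt\rho\,\|\hat x\|$ for all $i=t+1,\dots,n$.
\end{lemma}
\begin{proof}
By conditioning on the seed, we may assume that the algorithm is deterministic. For $\tau\le t$, let $V_\tau$ be the span of the right queries of rounds $1,\dots,\tau$, and let $V_{t+1}=V_t+\RR\hat x$. Each $V_\tau$ is determined by the answers of the first $\tau-1$ rounds and has dimension at most $(t+1)b$. Call $\tau\in\{1,\dots,t+1\}$ \emph{lucky} if
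\[
\|\Pi_{V_\tau}e_{\pi_i}\|^2>\rho\qquad\text{for some }i\ge\tau.
\]
Let $\mathcal A_\tau$ be the event that $\tau$ is the first lucky index. If no index is lucky, the conclusion holds, because $\hat x\in V_{t+1}$.

For $0\le j\le n$, let $\Prob_j$ refer to the construction \eqref{eq:matrix} with $h_{j+1},\dots,h_n$ replaced by the encodings of independent uniformly random words. Thus $\Prob_n$ is the true law. Under $\Prob_j$, the cells filled from $h_{j+1},\dots,h_n$ are independent and have the same laws as the random cells of $E$. So the conditional law of $F$ given $\pi_1,\dots,\pi_n$ does not involve $\pi_{j+1},\dots,\pi_n$, and these indices are independent of $F$.

In particular, under $\Prob_{\tau-1}$ each $\pi_i$ with $i\ge\tau$ is uniform on $I_i$ and independent of $V_\tau$. Since $\sum_c\|\Pi_{V_\tau}e_c\|^2=\dim V_\tau$, Markov's inequality gives
\begin{equation}\label{eq:ideal}
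\Prob_{\tau-1}(\mathcal A_\tau)\le\frac{n(t+1)b}{\nu\rho}\le\frac{n^2}{p}.
\end{equation}

Now let $\tau\le j\le n$. We compare $\Prob_{j-1}(\mathcal A_\tau)$ with $\Prob_j(\mathcal A_\tau)$. Condition on $\pi_1,\dots,\pi_n$, on $f_{j-1}$, on $h_{j+1},\dots,h_n$ and on $E$. These have the same joint law in both experiments. The matrix is then $B+J(h_j)+\Gamma$ as in Lemma~\ref{lem:key}, with $c=\pi_j$, $c'=\pi_{j-1}$ and a fixed $B$.

Under $\Prob_{j-1}$, the vector $h_j$ encodes a uniform word. Under $\Prob_j$, it encodes $Z^\kappa f_{j-1}+g$, where $g$ is a uniform polynomial of degree less than $\kappa$. By interpolation, any $\kappa$ symbols of this word are independent and uniform. A monomial of degree at most $\kappa$ involves at most $\kappa$ blocks, so the two laws of $h_j$ have the same moments up to degree $\kappa$.

Consider the procedure that knows $\pi_1,\dots,\pi_n$ and runs the first $\tau-1$ rounds of the algorithm, but stops just before submitting a round whose index is lucky. Its transcript determines whether $\mathcal A_\tau$ occurs. Every round $u$ that it submits is not lucky and satisfies $u\le\tau-1\le j-1$. Hence $\|\Pi_{V_u}e_{\pi_{j-1}}\|^2\le\rho$ and $\|\Pi_{V_u}e_{\pi_j}\|^2\le\rho$, and Lemma~\ref{lem:key} applies. Since $\kappa=m/p^4$, $\ln(1+\sqrt m)\le\sqrt m$ and $\sqrt m\ge d\ge bp^{19}$, the exponent in that lemma is at most
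\[
\frac m{p^8}\Big(-\frac1{192}+\frac{2t}{p}+\frac{2t}{p^{11}}\Big)\le-\frac{m}{400p^8}\le-p.
\]
Therefore $|\Prob_j(\mathcal A_\tau)-\Prob_{j-1}(\mathcal A_\tau)|\le3e^{-p}$. Summing over $j$ and using \eqref{eq:ideal} gives $\Prob_n(\mathcal A_\tau)\le n^2/p+3ne^{-p}\le4n^2/p$. A union bound over the $t+1\le n$ values of $\tau$ completes the proof.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:lower}}
We first treat a normalized problem. Let $F$ be the matrix \eqref{eq:matrix} conditioned on \eqref{eq:geometry}. Then
\begin{equation}\label{eq:GK}
\max_{y\in\YCal}\|F^\top y\|=\max_{\|x\|\le1}r(Fx)\le\frac1{\sqrt2}+\frac1{100n}\le1,\qquad \|F\|D_y\le24\sqrt n,
\end{equation}
where the second bound uses \eqref{eq:Dy}. After this conditioning, the conclusion of Lemma~\ref{lem:hidden} fails with probability at most $(4n^3/p)/(1-3/p)\le0.01$.

Take $l(x)=\frac12\|x-\frac12e_0\|^2$, and put
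\[
x^\sharp=\frac1{2(n+1)}\sum_{j=0}^ne_{\pi_j},\qquad R=\|x^\sharp\|=\frac1{2\sqrt{n+1}}.
\]
Let the feasible set be a ball of radius at least $R$ centered at the origin. All the differences in $r_0$ vanish at $x^\sharp$, and so
\[
-\nabla l(x^\sharp)=\frac1{n+1}\sum_{j=0}^n\frac12(e_0-e_{\pi_j})\in\partial r_0(x^\sharp).
\]
Thus $x^\sharp$ minimizes $\Psi_0=l+r_0$. Let $\Delta=\|x^*-x^\sharp\|$. Both $\Psi$ and $\Psi_0$ are $1$-strongly convex, so \eqref{eq:geometry} gives
\[
\Delta^2\le\big[\Psi(x^\sharp)-\Psi(x^*)\big]+\big[\Psi_0(x^*)-\Psi_0(x^\sharp)\big]\le\frac{2R+\Delta}{100n}\le\frac{R(2R+\Delta)}{50}.
\]
It follows that $\Delta\le R/4$.

Let $v=(t+1)^{-1/2}\sum_{i=t+1}^ne_{\pi_i}$. Since $n+1=2(t+1)$, this is a unit vector with $\ip v{x^\sharp}=R/\sqrt2$. On the event of Lemma~\ref{lem:hidden} we have $|\ip v{\hat x}|\le\sqrt{(t+1)\rho}\,\|\hat x\|\le0.1\|\hat x\|$. Hence
\[
\|\hat x-x^\sharp\|\ge\ip v{x^\sharp-\hat x}\ge0.7R-0.1\big(R+\|\hat x-x^\sharp\|\big),
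\]
which gives $\|\hat x-x^\sharp\|\ge R/2$. With probability at least $0.99$, we therefore have
\begin{equation}\label{eq:normalized}
\frac12\|\hat x-x^*\|^2\ge\frac{R^2}{32}=\frac1{128(n+1)}\ge\frac1{512t}.
\end{equation}

It remains to rescale. Let $\theta=\Lambda_t\sqrt t/42$, and use the matrix $\theta F$ and the point $x^\circ=\frac\theta{2\mu}e_0$. By \eqref{eq:GK}, Assumption~\ref{ass:reg} holds, because $\theta\le G$ and $24\theta\sqrt n\le24\theta\sqrt{3t}\le\Lambda_tt\le K$. The substitution $x=(\theta/\mu)x'$ turns the objective into $\theta^2/\mu$ times the normalized one. It turns $\XCal$ into a ball of radius $\mu D_x/(2\theta)\ge21/\sqrt t\ge R$. An algorithm for the rescaled problem is thus an algorithm for the normalized problem, and \eqref{eq:normalized} becomes
\[
\frac\mu2\|\hat x-x^*\|^2\ge\frac{\theta^2}{512\mu t}=\frac{\Lambda_t^2}{512\cdot42^2\,\mu}\ge10^{-6}\frac{\Lambda_t^2}\mu.
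\]
The last assertion of the theorem follows from \eqref{eq:sandwich}. \qed

\subsection{Matching upper bounds}
\subsubsection{Proof of Theorem \ref{thm:upper}}
Fix $y\in\YCal$, and put $a_k=\|x^k-x^*\|^2$, $c_k=\|y^k-y\|^2$ and $\Delta_k=\|x^{k+1}-x^k\|$. The optimality conditions of the projections in \eqref{eq:spdhg}, together with Assumptions~\ref{ass:loss} and~\ref{ass:reg}, give
\begin{align*}
\ip{y-y^{k+1}}{Fx^{k+1}}&\le\frac{c_k-c_{k+1}}{2s}+2G\Delta_k,\\
\ip{\nabla l(x^k)+\delta^{k+1}+F^\top y^{k+1}}{x^{k+1}-x^*}&\le\frac{L+\gamma_k}2\big(a_k-a_{k+1}-\Delta_k^2\big),\\
l(x^{k+1})-l(x^*)&\le\ip{\nabla l(x^k)}{x^{k+1}-x^*}+\frac L2\Delta_k^2-\frac\mu2a_k.
\end{align*}
We add these inequalities and use $(2G+\|\delta^{k+1}\|)\Delta_k-\frac{\gamma_k}2\Delta_k^2\le(4G^2+\|\delta^{k+1}\|^2)/\gamma_k$. The result is
\begin{align*}
P(y,x^{k+1})-P(y^{k+1},x^*)\le{}&\frac L2(a_k-a_{k+1})+\frac{c_k-c_{k+1}}{2s}+\frac{(\gamma_k-\mu)a_k-\gamma_ka_{k+1}}2\\
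&+\ip{\delta^{k+1}}{x^*-x^k}+\frac{4G^2+\|\delta^{k+1}\|^2}{\gamma_k}.
\end{align*}
Multiply by $w_k=1$ in case (a), or by $w_k=k+1$ in case (b), and sum over $k=0,\dots,t$. The first two terms sum to at most $w_t(LD_x^2+D_y^2/s)/2$. The third sums to at most $\gamma_tD_x^2/2=MD_x\sqrt{t+1}$ in case (a). In case (b) it equals $\frac\mu4[k(k+1)a_k-(k+1)(k+2)a_{k+1}]$ after weighting, so its sum is nonpositive.

The resulting upper bound does not depend on $y$. We may therefore apply Jensen's inequality, maximize over $y$ and then take expectations. The fourth term has mean zero. The last term contributes at most $M^2\sum_kw_k/\gamma_k$, which is at most $MD_x\sqrt{t+1}$ in case (a) and at most $2(t+1)M^2/\mu$ in case (b). Dividing by $\sum_kw_k$ gives both bounds. \qed

\subsubsection{Proof of Corollary \ref{cor:minimax}}
Let $\mu'=\max\{\mu,\Lambda_t/D_x\}$, so that $\Lambda_t^2/\mu'=\min\{\Lambda_tD_x,\Lambda_t^2/\mu\}$. The lower bound follows from Theorem~\ref{thm:lower}, applied with $\mu'$, and from \eqref{eq:sandwich}.

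For the upper bound, suppose first that $l$ is $\mu'$-strongly convex. Since $l$ is known, $P(y,\cdot)$ can be minimized over $\XCal$ after one product. Two published methods apply in this setting, and each uses $O(1)$ products per iteration. After $N$ iterations, the dual conditional gradient method \cite{Bach} produces a pair with duality gap $O(G^2/(\mu'N))$, and the excessive gap method for strongly convex objectives \cite{Nes05b} produces one with duality gap $O(K^2/(\mu'N^2))$. The better of the two has error $O(\Lambda_t^2/\mu')$ after $t$ rounds, by \eqref{eq:sandwich}.

If $\mu<\mu'$, we first add $\frac{\mu'}2\|x-x^0\|^2$ to $l$, for some $x^0\in\XCal$. This changes every duality gap by at most $\mu'D_x^2/2=\Lambda_tD_x/2$. \qed

\section{Conclusions}
The coupling terms in the analysis of SPDHG \cite{QLQL} can be improved in their constant or in their rate, and we have shown that no method does better than the smaller of the two results. The obstruction persists for an explicit norm with a polynomial-time proximal mapping, in polynomial dimension, against randomized algorithms with many products per round. A tractable saddle point representation is therefore not enough to beat the subgradient rate.

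The theorem concerns the class of all norms and gives no lower bound for a particular one, such as the $\ell_1$-norm. The degree of the polynomial that bounds our dimensions is also very large. It remains open how small the dimension can be, and whether the dual ball of a hard norm can be described by a linear or semidefinite program of polynomial size.

\end{document}
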